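# Learning Classification-Equivalent Bayesian Network Classifiers with Hidden Variables in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An earlier study proved that the augmented naive Bayes classifier (ANB) maximizing the BDeu score is asymptotically classification-equivalent to the true Bayesian network. However, that theorem requires a distribution faithful to a fully observed network in which every feature is adjacent to the class variable. This paper obtains the same conclusion with no adjacency condition and with arbitrary hidden variables outside the Markov blanket. First, we show that no ANB can achieve this without adjacency. We therefore require only that the class variable have no parents. Exact learning then succeeds with BDeu itself when no variable is hidden, and with a modified score in general. Next, we propose an elimination method that replaces the exponential search. For large samples, it finds the true classifier in time polynomial in the size of the data and of that classifier, however complex the rest of the network is. When hidden variables also enter the Markov blanket, the method decides whether a smallest classifier exists and finds it if so.

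## 1. Introduction

Bayesian network classifiers predict a class variable from a factorized joint distribution. Friedman et al. (1997) introduced the ANB, in which the class variable is a parent of every feature. Sugahara and Ueno (2021) observed that unrestricted networks classify poorly from small samples when the class variable has many parents. They therefore maximized BDeu exactly over ANBs. Their main theorem states that the result is asymptotically *classification-equivalent* to the true structure: the two structures give identical class posteriors whenever they are fitted to the same data. This is stronger than convergence of the posterior, which even the complete graph achieves.

However, their theorem excludes irrelevant features, features that merely share a child with the class variable, and distributions that hidden variables make unfaithful to every network on the observed variables. The search also takes exponential time.

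Later, Sugahara et al. (2024, 2026) considered all structures in which the class variable has no parents. Their methods asymptotically find an independence map (I-map) with the fewest class variable parameters, and hence a convergent posterior. They rely on exact search over variable orders or on integer programming.

Faster methods are known when the *whole* network is sparse. Chickering and Meek (2015) and Mokhtarian et al. (2021) treat fully observed networks of small in-degree. Akbari et al. (2021) allow hidden variables and use $O(n^2+n\Delta^2 2^\Delta)$ independence tests. Here $\Delta$ bounds, throughout the network, the size of a confounded component together with its parents. Local methods (Xie et al., 2024; Li et al., 2026) learn marginal structures on Markov blankets in order to identify direct causes and effects.

This study proves three extensions of the theorem of Sugahara and Ueno.

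1. Exact learning with a score that equals BDeu on ANBs finds the smallest classifier whenever one exists. This gives classification equivalence to the true structure whenever the Markov blanket is observed (Theorem 2).
2. Without hidden variables, unmodified BDeu suffices, and two of the three original assumptions disappear (Theorem 3).
3. With hidden variables, the smallest classifier can be found from $O(n+m^3+m^2k^22^k)$ local scores (Theorem 4, the main theorem). Here $n$ is the number of features, $m$ is the size of the Markov blanket, and $k$ is the size of the largest family containing the class variable.

The classifier itself has at least $2^{k-1}$ parameters, so the last bound is polynomial in $n$ and the size of the classifier. In this setting, the method also attains the optimum sought by Sugahara et al. (2026). The bound holds even when every I-map has exponentially many parameters.

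## 2. Background

This section fixes the notation and states the earlier theorem.

### 2.1 Bayesian Network

Let $\mathbf V=\{X_0,\dots,X_n\}$, where $X_i$ has $r_i\ge2$ states. The dataset $D$ consists of $N$ independent draws from $P^*$. Throughout, $P^*$ is strictly positive. This is the standard condition for the consistency of BDeu, on which the earlier theorem also rests. *Eventually* means with probability one for all sufficiently large $N$.

In a directed acyclic graph (DAG) $G$, the *family* of $Y$ is $\mathrm{Fa}_G(Y)=\mathrm{Pa}_G(Y)\cup\{Y\}$. A DAG on $\mathbf W\subseteq\mathbf V$ is an *I-map* if the marginal of $P^*$ on $\mathbf W$ factorizes according to it. Given an order of $\mathbf W$, let $\mathbf W_Y$ consist of $Y$ and its predecessors.

The *dependence graph* $\Gamma(\mathbf W)$ joins distinct $A,B\in\mathbf W$ unless $A\perp B\mid\mathbf W\setminus\{A,B\}$. Let $M_{\mathbf W}(Y)$ consist of $Y$ and its neighbors in $\Gamma(\mathbf W)$. By positivity, these neighbors are exactly the variables on which $P^*(Y\mid \mathbf W\setminus Y)$ depends. Hence, for $Y\in\mathbf F\subseteq\mathbf W$, we have $Y\perp\mathbf W\setminus\mathbf F\mid\mathbf F\setminus Y$ if and only if $M_{\mathbf W}(Y)\subseteq\mathbf F$. We use three consequences.

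- **(M1)** If $M_{\mathbf W}(Y)\subseteq\mathbf W'\subseteq\mathbf W$, then $M_{\mathbf W'}(Y)=M_{\mathbf W}(Y)$.
- **(M2)** For distinct $Y,T\in\mathbf W$, we have $M_{\mathbf W\setminus Y}(T)\subseteq M_{\mathbf W}(T)\cup M_{\mathbf W}(Y)$.
- **(M3)** Given a topological order of $G$, it is an I-map if and only if $M_{\mathbf W_Y}(Y)\subseteq\mathrm{Fa}_G(Y)$ for all $Y$.

Property (M1) is immediate, and (M3) follows from the chain rule. For (M2), let $\mathbf F$ be the union on the right. The intersection property of positive distributions gives $\{Y,T\}\perp\mathbf W\setminus\mathbf F\mid\mathbf F\setminus\{Y,T\}$, from which we drop $Y$.

Let $Score_i(\mathbf Z)$ be the local log BDeu score of $X_i$ with parents $\mathbf Z$, for a fixed equivalent sample size $N'>0$. Let $LL_i(\mathbf Z)$ be the maximized local log likelihood, and let $d_i(\mathbf Z)=(r_i-1)\prod_{X_j\in\mathbf Z}r_j$. Their sums over the families of $G$ are $Score(G)$, $LL(G)$, and $d(G)$. Let $LL^*$ be the log likelihood of $P^*$. The following lemma is standard.

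**Lemma 1.** *With probability one, the following hold.*

(a) $Score_i(\mathbf Z)=LL_i(\mathbf Z)-\frac12d_i(\mathbf Z)\log N+O(1)$.

(b) *If $G$ is an I-map, then $LL(G)-LL^*=O(\log\log N)$. Otherwise, $(LL(G)-LL^*)/N$ has a negative limit.*

(c) *For all large $N$, $Score_i(\mathbf Z)>Score_i(\mathbf Z\cup\{A\})$ if and only if $X_i\perp A\mid\mathbf Z$.*

**Proof.** Part (a) is Stirling's formula, because the empirical distribution $\hat P$ has a positive limit. For an I-map, $0\le LL(G)-LL^*\le N\,\mathrm{KL}(\hat P\|P^*)\le N\chi^2(\hat P,P^*)$, and the law of the iterated logarithm applies. Otherwise, the limit in (b) is $-\mathrm{KL}(P^*\|\prod_iP^*(X_i\mid\mathrm{Pa}_G(X_i)))<0$. For (c), apply (a) and (b) to a complete DAG whose order begins $\mathbf Z,A,X_i$, with and without the edge $A\to X_i$. ∎

The comparison in (c) is the Bayes factor test of Steck and Jaakkola (2002).

### 2.2 Bayesian Network Classifiers

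The class variable is $X_0$, and the other variables are features. We call a DAG *rooted* if $X_0$ has no parents. An ANB is a rooted DAG containing every edge $X_0\to X_i$. Following Sugahara et al. (2024), we consider the number of class variable parameters, $NCP(G)$: the sum of $d_i$ over the families containing $X_0$.

Parameters are estimated by their posterior means under the BDeu prior. These estimates are the conditional probabilities of
$$Q=\frac{N\hat P+N'P_{\rm unif}}{N+N'},$$
where $P_{\rm unif}$ is uniform. Thus, as a function of $x_0$,
$$P(x_0\mid\mathbf x,G,D)\propto\prod_{i:\,X_0\in\mathrm{Fa}_G(X_i)}Q(x_i\mid x_{\mathrm{Pa}_G(X_i)}).\tag{1}$$

**Definition 1** (Acid et al., 2005). Two DAGs are *classification-equivalent* if their posteriors (1) agree for every dataset and every feature vector.

The earlier theorem uses three assumptions.

**Assumption 1.** The conditional independences of $P^*$ are exactly the d-separations of a DAG $G^*$ on $\mathbf V$.

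**Assumption 2.** The Markov blanket of $X_0$ in $G^*$ (its parents, its children, and their other parents) contains every feature.

**Assumption 3.** Every member of that blanket is adjacent to $X_0$.

**Theorem 1** (Sugahara and Ueno, 2021, Theorem 3). *Under Assumptions 1–3, an ANB maximizing BDeu is classification-equivalent to $G^*$ for sufficiently large samples.*

## 3. Classification Equivalence and the Limits of ANB

This section determines what a learner must recover to achieve classification equivalence. Define
$$\mathcal K(G)=\{\mathbf S: Y\in\mathbf S\subseteq\mathrm{Fa}_G(Y)\text{ for some }Y\},\qquad \mathcal C(G)=\{\mathbf S\in\mathcal K(G):X_0\in\mathbf S\}.$$
The variable $Y$ is unique, being the last member of $\mathbf S$ in any topological order. The collection $\mathcal K(G)$ is the characteristic imset of Studený et al. (2010), with singletons included. We call the members of $\mathcal C(G)$ *class sets*.

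Let $w(\mathbf S)=\prod_{X_i\in\mathbf S}(r_i-1)>0$. Expanding each $r_j$ as $1+(r_j-1)$ gives
$$d(G)=\sum_{\mathbf S\in\mathcal K(G)}w(\mathbf S),\tag{2}$$
and, for rooted $G$,
$$NCP(G)=r_0-1+\frac{r_0}{r_0-1}\sum_{\mathbf S\in\mathcal C(G),\,|\mathbf S|\ge2}w(\mathbf S).\tag{3}$$

Acid et al. (2005) and Mihaljević et al. (2018) studied classification equivalence through canonical graphs. We use the following form. The Möbius expansion in its proof is familiar from imset theory (see Andrews et al., 2022).

**Lemma 2.** *$G$ and $H$ are classification-equivalent if and only if $\mathcal C(G)=\mathcal C(H)$.*

**Proof.** Put $\phi_{\mathbf S}=\sum_{\mathbf T\subseteq\mathbf S}(-1)^{|\mathbf S\setminus\mathbf T|}\log Q(x_{\mathbf T})$, so that $\log Q(x_{\mathbf F})=\sum_{\mathbf S\subseteq\mathbf F}\phi_{\mathbf S}$. The logarithm of the $i$-th factor in (1) is the sum of $\phi_{\mathbf S}$ over $X_i\in\mathbf S\subseteq\mathrm{Fa}_G(X_i)$. Discarding the terms free of $x_0$ gives
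$$P(x_0\mid\mathbf x,G,D)\propto\exp\sum_{\mathbf S\in\mathcal C(G)}\phi_{\mathbf S}.$$
This proves sufficiency.

Conversely, let $\mathbf S\in\mathcal C(G)\setminus\mathcal C(H)$. Let $h$ equal $1$ on the first state, $-1$ on the second, and $0$ elsewhere. Take $Q\propto1+\frac12\prod_{X_i\in\mathbf S}h(x_i)$. Its marginals on sets not containing $\mathbf S$ are uniform. Hence $\phi_{\mathbf S}=\log Q+\text{const}$, and every other $\phi_{\mathbf T}$ is constant. The posterior of $H$ is therefore uniform for all $\mathbf x$, whereas that of $G$ is not. Datasets produce distributions arbitrarily close to this $Q$, so the posteriors differ on some dataset. ∎

The pair $\{X_0,X_i\}$ is a class set exactly when the two variables are adjacent. Therefore, **if Assumption 2 or 3 fails, no ANB is classification-equivalent to $G^*$**. Removing those assumptions requires a larger search space.

**Definition 2.** A nonempty set $\mathbf S\subseteq\mathbf W$ is *inseparable in* $\mathbf W$ if it is a clique of $\Gamma(\mathbf W')$ whenever $\mathbf S\subseteq\mathbf W'\subseteq\mathbf W$. Let $\mathcal U(\mathbf W)$ be the collection of such sets that contain $X_0$.

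Cliques need not be maximal. Inseparable sets are the distributional counterpart of the parametrizing sets of Hu and Evans (2020) and Andrews et al. (2022).

**Lemma 3.** *A set is inseparable in $\mathbf W$ if and only if it belongs to $\mathcal K(G)$ for every I-map $G$ on $\mathbf W$.*

**Proof.** If $\mathbf S$ is inseparable and $Y$ is its last member in a topological order of $G$, then $\mathbf S\subseteq M_{\mathbf W_Y}(Y)\subseteq\mathrm{Fa}_G(Y)$.

Otherwise, $A\perp B\mid\mathbf Z$ for some $A,B\in\mathbf S\subseteq\mathbf Z\cup\{A,B\}\subseteq\mathbf W$. Take a complete DAG whose order begins $\mathbf Z,A,B$, and delete $A\to B$. The result is an I-map $G$ with $\mathbf S\notin\mathcal K(G)$. ∎

**Definition 3.** An I-map $G$ on $\mathbf W\ni X_0$ is *class-faithful* if $\mathcal C(G)=\mathcal U(\mathbf W)$. We call $\mathbf W$ *regular* if it has a class-faithful I-map.

By Lemma 3, an I-map is class-faithful exactly when its class sets are class sets of every I-map. Regularity thus says precisely that a smallest classifier exists. By Lemma 2, that classifier is unique up to classification equivalence.

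We now weaken Assumption 1.

**Assumption 4.** There is a DAG $G^*$ on $\mathbf V\cup\mathbf L$, with $\mathbf L$ hidden, whose d-separations among the observed variables are exactly the conditional independences of $P^*$.

**Assumption 5.** The Markov blanket of $X_0$ in $G^*$ contains no hidden variable.

Assumption 1 is the case $\mathbf L=\emptyset$. Under Assumption 5, Equation (1) and Lemma 2 apply unchanged to $G^*$, because its families containing $X_0$ are observed.

Let $\mathrm{An}(\mathbf S)$ consist of $\mathbf S$ and its ancestors in $G^*$. Let $\mathrm{Mor}(\mathbf S)$ be the moral graph of the subgraph induced on $\mathrm{An}(\mathbf S)$, in which each family is made a clique. The moralization criterion for d-separation (Lauritzen, 1996) gives the following under Assumption 4.

- **(M4)** Two variables of $\mathbf W$ are adjacent in $\Gamma(\mathbf W)$ if and only if $\mathrm{Mor}(\mathbf W)$ has a path between them with no interior vertex in $\mathbf W$.

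**Lemma 4.** *Under Assumptions 4 and 5, every set in $\mathcal K(G^*)$ that consists of observed variables is inseparable in $\mathbf V$. Moreover, $\mathbf V$ is regular and $\mathcal U(\mathbf V)=\mathcal C(G^*)$.*

**Proof.** Such a set $\mathbf S$ is a clique of $\mathrm{Mor}(\mathbf W')$ for every $\mathbf W'\supseteq\mathbf S$. The first claim follows from (M4).

Fix a topological order of $G^*$, and define $G$ on $\mathbf V$ as follows. The variable $X_0$ and its children keep their parents. Every other variable receives all its observed predecessors except $X_0$.

The condition in (M3) holds for $X_0$ and its children by the ordered Markov property of $G^*$. It is trivial for variables before $X_0$. For any other $Y$, the neighbors of $X_0$ in $\mathrm{Mor}(\mathbf V_Y)$ are its parents, its children preceding $Y$, and their other parents. All are observed and precede $Y$. Hence $X_0\notin M_{\mathbf V_Y}(Y)$ by (M4).

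Thus $G$ is an I-map, and $\mathcal U(\mathbf V)\subseteq\mathcal C(G)=\mathcal C(G^*)\subseteq\mathcal U(\mathbf V)$. ∎

## 4. Exact Learning Rooted Classifier

The preceding section showed that the compulsory edges of an ANB obstruct classification equivalence. We discard them and keep the constraint that $X_0$ has no parents.

### 4.1 Learning Procedure

Over rooted DAGs, we maximize either BDeu or the *class-focused score*
$$Score_{CF}(G)=\sum_{i:\,X_0\in\mathrm{Fa}_G(X_i)}Score_i(\mathrm{Pa}_G(X_i))+\sum_{i:\,X_0\notin\mathrm{Fa}_G(X_i)}LL_i(\mathrm{Pa}_G(X_i)).$$
This score penalizes only the tables used in (1), and it equals BDeu on ANBs. Its asymptotic target is the minimum-$NCP$ structure proposed by Sugahara et al. (2024, 2026). Both scores are decomposable, so the dynamic program of Silander and Myllymäki (2006) maximizes them using $O(n2^n)$ local scores.

### 4.2 Asymptotic Properties of Exact Learning

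First, we adapt the edge reversal of Mihaljević et al. (2018) so that it preserves I-maps.

**Lemma 5.** *For every I-map $G$ on $\mathbf W\ni X_0$, there is a rooted I-map on $\mathbf W$ with the same class sets.*

**Proof.** Take a topological order. Let $\mathbf A$ be the parents of $X_0$, and let $\mathbf B$ be its other predecessors. Reorder this initial segment as $X_0,\mathbf A,\mathbf B$. Give each member of $\mathbf A$ all its new predecessors as parents. Give each member of $\mathbf B$ all its new predecessors except $X_0$. Keep the later families.

The result is an I-map because $X_0\perp\mathbf B\mid\mathbf A$. In both DAGs, the class sets within the initial segment are the subsets of $\mathbf A\cup\{X_0\}$ containing $X_0$. The other class sets are unchanged. ∎

**Theorem 2.** *Suppose that $\mathbf V$ is regular.*

(a) *A rooted I-map minimizes $NCP$ among rooted I-maps if and only if it is class-faithful.*

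(b) *Eventually, every rooted maximizer of $Score_{CF}$ is a class-faithful I-map.*

(c) *If every pair $\{X_0,X_i\}$ is inseparable in $\mathbf V$, then (b) also holds for every ANB maximizing BDeu.*

*Under Assumptions 4 and 5, regularity holds and all these structures are classification-equivalent to $G^*$.*

**Proof.** A rooted class-faithful I-map exists by Lemma 5. Lemma 3 and Equation (3) then give (a).

By Lemma 1, an I-map satisfies
$$Score_{CF}(G)-LL^*=-\tfrac12NCP(G)\log N+O(\log\log N),$$
whereas for any other DAG this difference decreases linearly in $N$. There are finitely many DAGs, so (b) follows from (a).

Under the hypothesis of (c), the maximizers in (b) are ANBs. Because the two scores agree on ANBs, every ANB maximizing BDeu is then a rooted maximizer of $Score_{CF}$.

The last assertion follows from Lemmas 2 and 4. ∎

Part (c) contains Theorem 1 and extends it, for the same learner, to hidden variables.

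Next, we consider unmodified BDeu. Forcing $X_0$ to be a root can add many edges among its ancestors, and BDeu penalizes those edges. We show that it never saves parameters by changing the classifier.

**Theorem 3.** *Under Assumption 1 alone, eventually every rooted maximizer of BDeu is classification-equivalent to $G^*$ and minimizes $NCP$ among rooted I-maps.*

**Proof.** By Lemma 1, such a maximizer $H$ is eventually a rooted I-map minimizing $d$. We construct a rooted I-map $H'$ with
$$\mathcal K(H')\subseteq\mathcal K(H),\qquad\mathcal C(H')=\mathcal C(G^*).\tag{4}$$
Equation (2) then forces $\mathcal K(H')=\mathcal K(H)$. The conclusions follow from Lemmas 2 and 4 and Theorem 2(a).

*Step 1: a triangulation.* Fix a topological order of $H$ beginning with $X_0$. Let $E$ be the fill-in graph of $\mathrm{Mor}(X_0)$ for this order (Rose et al., 1976). That is, $E$ joins two vertices when $\mathrm{Mor}(X_0)$ has a path between them whose interior vertices come after both. Concatenating paths shows that the earlier neighbors of any vertex form a clique. Thus $E$ is chordal.

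Let $\mathbf S$ be a clique of $E$ with last member $B$, and let $A\in\mathbf S\setminus B$. The path joining $A$ and $B$ has no interior vertex in $\mathbf V_B$. It lies in $\mathrm{Mor}(\mathbf V_B)$ because $X_0\in\mathbf V_B$. By (M4) and (M3), $A\in\mathrm{Fa}_H(B)$. Hence every nonempty clique of $E$ belongs to $\mathcal K(H)$.

*Step 2: the construction.* Obtain $E'$ from $E$ by deleting the edges from $X_0$ to vertices outside $\mathrm{Pa}_{G^*}(X_0)$. In $\mathrm{Mor}(X_0)$, the neighbors of $X_0$ are exactly these parents, and they form a clique. Therefore, $E'$ contains $\mathrm{Mor}(X_0)$ and is still chordal.

A chordal graph can be ordered from any starting vertex so that the earlier neighbors of each vertex form a clique (Tarjan and Yannakakis, 1984). Orient $E'$ along such an order starting at $X_0$. Give every variable outside $\mathrm{An}(X_0)$ its parents in $G^*$. The result $H'$ is a rooted DAG.

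The marginal on $\mathrm{An}(X_0)$ factorizes over the cliques of $\mathrm{Mor}(X_0)$, and hence over those of $E'$. For a DAG whose parent sets are cliques, directed and undirected factorization are equivalent (Lauritzen, 1996). Thus $H'$ is an I-map.

*Step 3: verification of (4).* A set in $\mathcal K(H')$ is either a clique of $E'$ or a member of $\mathcal K(G^*)$. It belongs to $\mathcal K(H)$ by Step 1 in the first case, and by Lemmas 3 and 4 in the second.

Within $\mathrm{An}(X_0)$, the class sets of both $H'$ and $G^*$ are the subsets of $\mathrm{Fa}_{G^*}(X_0)$ containing $X_0$. The families of the variables outside $\mathrm{An}(X_0)$ agree. This proves (4). ∎

## 5. Learning by Markov Blanket Elimination

This section removes the exponential search. Recursive elimination, with candidates examined in increasing order of blanket size, is due to Mokhtarian et al. (2021) and Akbari et al. (2021). Their deletions must preserve the entire graph on the remaining variables. Ours need preserve only the class sets and may create other edges. This is why the cost does not depend on the density of the rest of the network.

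### 5.1 Learning Procedure

**Definition 4.** A feature $Y$ is *class-removable* from $\mathbf W\supseteq\{X_0,Y\}$ if either

- **(R1)** $X_0\notin M_{\mathbf W}(Y)$; or
- **(R2)** $X_0\in M_{\mathbf W}(Y)$, and $\Gamma(\mathbf S)$ is complete whenever $\{X_0,Y\}\subseteq\mathbf S\subseteq M_{\mathbf W}(Y)$.

The algorithm decides each adjacency by the test in Lemma 1(c). It has four steps.

1. Set $\mathbf W=\mathbf V$.
2. Compute $M_{\mathbf W}(X_0)$. Delete the variables outside it one at a time, giving each the features still in $\mathbf W$ as parents. If $\mathbf W=\{X_0\}$, return the resulting DAG.
3. Compute $\Gamma(\mathbf W)$. Examine the features in increasing order of $|M_{\mathbf W}(Y)|$ until one satisfies (R2). If none does, stop and report "not regular."
4. Give that feature $Y$ the parents $M_{\mathbf W}(Y)\setminus Y$, delete it, and go to Step 2.

By (M1), the set $M_{\mathbf W}(X_0)$ does not change during Step 2. Each variable deleted there therefore satisfies (R1). Its table does not occur in (1) and is never constructed.

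### 5.2 Asymptotic Properties of the Elimination Method

We derive the main theorem from three lemmas, all under Assumption 4. The first collects standard consequences of moralization.

**Lemma 6.** *Let $\emptyset\ne\mathbf S\subseteq\mathbf W$ and $\mathbf W'=\mathrm{An}(\mathbf S)\cap\mathbf W$. Let $T$ be the last member of $\mathbf S$ in a topological order of $G^*$.*

(a) *$\Gamma(\mathbf W')$ is a subgraph of $\Gamma(\mathbf W)$.*

(b) *$M_{\mathbf W'}(T)$ is a clique of $\Gamma(\mathbf W')$.*

(c) *If $\mathbf S$ is a clique of $\Gamma(\mathbf W')$, then it is inseparable in $\mathbf W$.*

**Proof.** We have $\mathrm{An}(\mathbf W')=\mathrm{An}(\mathbf S)$. By (M4), edges of $\Gamma(\mathbf W')$ correspond to paths in $\mathrm{Mor}(\mathbf S)$ with no interior vertex in $\mathbf W$. These paths persist in $\mathrm{Mor}(\mathbf W'')$ for every $\mathbf S\subseteq\mathbf W''\subseteq\mathbf W$. This proves (a) and (c).

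The variable $T$ has no child in $\mathrm{An}(\mathbf S)$. Its neighbors in $\mathrm{Mor}(\mathbf S)$ are therefore its parents, which form a clique. Two such paths starting at $T$ can thus be joined while bypassing $T$. This proves (b). ∎

The next lemma shows that the tests inside one blanket identify exactly the class sets lost in a deletion.

**Lemma 7.** *If $Y$ is class-removable from $\mathbf W$ and $\mathbf F=M_{\mathbf W}(Y)$, then*
$$\mathcal U(\mathbf W)=\mathcal U(\mathbf W\setminus Y)\cup\{\mathbf S:\{X_0,Y\}\subseteq\mathbf S\subseteq\mathbf F\}.$$

**Proof.** Let $X_0\in\mathbf S\subseteq\mathbf W$, and take $\mathbf W'$ and $T$ as in Lemma 6.

**Case I: $Y\in\mathbf S$.** If $\mathbf S\in\mathcal U(\mathbf W)$, then it is a clique of $\Gamma(\mathbf W)$, so $\mathbf S\subseteq\mathbf F$.

Conversely, let $\mathbf S\subseteq\mathbf F$. Then (R2) holds, so $\Gamma(\mathbf F')$ is complete for $\mathbf F'=\mathbf F\cap\mathbf W'\supseteq\mathbf S$. Lemma 6(a) gives $M_{\mathbf W'}(Y)\subseteq\mathbf F'$. By (M1),
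$$M_{\mathbf W'}(Y)=M_{\mathbf F'}(Y)=\mathbf F'.$$
In particular, $Y\in M_{\mathbf W'}(T)$. The latter set is a clique by Lemma 6(b), so it is contained in $M_{\mathbf W'}(Y)=\mathbf F'$. Applying (M1) again gives $M_{\mathbf W'}(T)=M_{\mathbf F'}(T)=\mathbf F'$. Thus $\mathbf S$ is a clique of $\Gamma(\mathbf W')$, and Lemma 6(c) gives $\mathbf S\in\mathcal U(\mathbf W)$.

**Case II: $Y\notin\mathbf S$.** By definition, $\mathbf S\in\mathcal U(\mathbf W)$ implies $\mathbf S\in\mathcal U(\mathbf W\setminus Y)$.

Suppose that $\mathbf S\in\mathcal U(\mathbf W\setminus Y)$ but $\mathbf S\notin\mathcal U(\mathbf W)$. Then $\mathbf S$ is a clique of $\Gamma(\mathbf W'\setminus Y)$ and, by Lemma 6(c), not of $\Gamma(\mathbf W')$. Hence $Y\in\mathbf W'$. Let $A,B\in\mathbf S$ be any pair nonadjacent in $\Gamma(\mathbf W')$. Deleting $Y$ makes them adjacent, so (M1) implies that both are neighbors of $Y$ in $\Gamma(\mathbf W')$. By Lemma 6(a), $A,B\in\mathbf F$.

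Under (R2), Case I shows that $\{X_0,Y,A,B\}$ is inseparable in $\mathbf W$. This set lies in $\mathbf W'$, so $A$ and $B$ are adjacent in $\Gamma(\mathbf W')$, a contradiction.

Under (R1), $X_0\notin\mathbf F$, so $X_0$ belongs to no such pair. Hence $X_0\in M_{\mathbf W'}(T)$. This set is a clique of $\Gamma(\mathbf W)$ by Lemma 6(a) and (b), so it excludes $Y$. By (M1), $M_{\mathbf W'}(T)=M_{\mathbf W'\setminus Y}(T)\supseteq\mathbf S$. Thus $\mathbf S$ is a clique of $\Gamma(\mathbf W')$, again a contradiction. ∎

Finally, we show that the algorithm never needs to undo a deletion.

**Lemma 8.** *Let $\mathbf W\ne\{X_0\}$ be regular. Then some feature is class-removable, and $\mathbf W\setminus Y$ is regular for every class-removable $Y$.*

**Proof.** By Lemma 5, take a class-faithful I-map $G$ with a topological order beginning at $X_0$. By (M3) and Lemma 3, we may shrink its families so that $\mathrm{Fa}_G(T)=M_{\mathbf W_T}(T)$ for all $T$. The last variable satisfies (R1) if its family excludes $X_0$. Otherwise it satisfies (R2), because the class sets of $G$ are inseparable.

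Now let $Y$ be any class-removable feature, and put $\mathbf F=M_{\mathbf W}(Y)$. Define an I-map $G'$ on $\mathbf W\setminus Y$ by $\mathrm{Fa}_{G'}(T)=M_{\mathbf W_T\setminus Y}(T)$. It suffices to prove $\mathcal C(G')\subseteq\mathcal C(G)$. Every class set of $G'$ is then inseparable in $\mathbf W\setminus Y$, so $G'$ is class-faithful by Lemma 3.

If $Y\notin\mathrm{Fa}_G(T)$, the family of $T$ is unchanged by (M1). If $Y\in\mathrm{Fa}_G(T)$, then (M2) gives
$$\mathrm{Fa}_{G'}(T)\subseteq\mathrm{Fa}_G(T)\cup M_{\mathbf W_T}(Y).\tag{5}$$

**Case I: (R1) holds.** No family of $G$ contains both $X_0$ and $Y$, because such a family would be a clique of $\Gamma(\mathbf W)$. The marginal on $\mathbf W_T$ is a product of tables of $G$, so $X_0\notin M_{\mathbf W_T}(Y)$. The right side of (5) therefore excludes $X_0$, and this family contributes no class set.

**Case II: (R2) holds.** We claim that every $T$ after $Y$ satisfies
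$$\text{(i) } M_{\mathbf W_T}(Y)\subseteq\mathbf F,\qquad\text{(ii) } T\in\mathbf F\ \Rightarrow\ \mathrm{Fa}_G(T)=\mathbf F\cap\mathbf W_T .$$
We argue backward along the order. Statement (i) holds for the last variable. Assume that it holds for $T$.

If $T\notin\mathbf F$, then (ii) is vacuous, and (M1) carries (i) to $\mathbf W_T\setminus T$.

If $T\in\mathbf F$, the set $\mathbf F\cap\mathbf W_T$ contains $X_0$, $Y$, and $T$. It is inseparable by Lemma 7, so it is contained in $M_{\mathbf W_T}(T)=\mathrm{Fa}_G(T)$. Consequently, $\mathrm{Fa}_G(T)$ is a class set containing $Y$. It too is inseparable, so
$$\mathrm{Fa}_G(T)\subseteq M_{\mathbf W_T}(Y)\subseteq\mathbf F\cap\mathbf W_T.$$
This proves (ii), and (M2) carries (i) to $\mathbf W_T\setminus T$. The claim follows.

If $Y\in\mathrm{Fa}_G(T)$, then $T\in M_{\mathbf W_T}(Y)\subseteq\mathbf F$. Statements (i), (ii), and (5) now give $\mathrm{Fa}_{G'}(T)\subseteq\mathrm{Fa}_G(T)$. Hence no new class set appears. ∎

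We can now prove the main theorem.

**Theorem 4.** *Let Assumption 4 hold. Put $m=|M_{\mathbf V}(X_0)|-1$, and let $k$ be the largest size of a set in $\mathcal U(\mathbf V)$. Eventually, the following hold.*

(a) *The algorithm returns a DAG if and only if $\mathbf V$ is regular.*

(b) *If $\mathbf V$ is regular, the output is a rooted class-faithful I-map and minimizes $NCP$ among rooted I-maps. It is found from $O(n+m^3+m^2k^22^k)$ local BDeu scores.*

(c) *If Assumption 5 also holds, the algorithm returns a DAG classification-equivalent to $G^*$. In that case, $k$ is the size of the largest family of $G^*$ containing $X_0$.*

**Proof.** There are finitely many possible tests. By Lemma 1(c), eventually all are answered correctly.

Suppose that the algorithm returns $G$. Then $X_0$, followed by the features in reverse order of deletion, is a topological order. By (M3), $G$ is a rooted I-map. Applying Lemma 7 at each deletion, down to $\mathcal U(\{X_0\})=\{\{X_0\}\}$, gives $\mathcal C(G)=\mathcal U(\mathbf V)$. Thus $G$ is class-faithful and $\mathbf V$ is regular. Theorem 2(a) gives the minimality of $NCP$.

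Conversely, suppose that $\mathbf V$ is regular. By Lemma 8, every set $\mathbf W\neq\{X_0\}$ reached is regular and has a class-removable feature. After Step 2, no feature satisfies (R1). Step 3 therefore always succeeds.

The first execution of Step 2 uses $n$ tests and leaves $m$ features. At most $m$ rounds follow, each using $O(m^2)$ tests to compute blankets. By Lemma 7, the accepted feature satisfies $M_{\mathbf W}(Y)\in\mathcal U(\mathbf W)\subseteq\mathcal U(\mathbf V)$. Hence every feature examined in that round has $|M_{\mathbf W}(Y)|\le k$ and costs at most $k^22^k$ tests. Each test uses two local scores. This proves (b).

Part (c) follows from (a), (b), and Lemmas 2 and 4. ∎

Empty cells contribute nothing to BDeu, so each local score needs a number of arithmetic operations polynomial in $n$ and $N$. The output satisfies $NCP\ge2^{k-1}$. The total cost in (b) is therefore polynomial in $n$, $N$, and the minimum $NCP$.

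Theorem 2 needed only regularity, whereas Theorem 4 also uses Assumption 4. The following proposition, proved in Appendix A, shows that regularity alone cannot give a polynomial number of tests.

**Proposition 1.** *For $n\ge2$, consider a deterministic procedure that accesses $P^*$ only through correct answers to queries "$A\perp B\mid\mathbf Z$?" about single variables $A,B$. If it finds a class-faithful I-map whenever $\mathbf V$ is regular and $k\le3$, then it makes at least $2^{n-1}-1$ queries in the worst case.*

### 5.3 Examples

**A small classifier in a complex network.** Let $t\ge4$, and take binary variables with edges
$$X_0\to Y_j\leftarrow B_j\quad(1\le j\le t),\qquad B_j\leftarrow L_j\to B_{j+1}\quad(1\le j<t),$$
where the $L_j$ are hidden. Almost every choice of tables is positive and faithful (Meek, 1995), so Assumptions 4 and 5 hold. Assumption 1 fails, because a faithful DAG on $\mathbf V$ would need colliders at both $B_2$ and $B_3$ on the path $B_1,B_2,B_3,B_4$.

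By (M4), the set $\{B_1,\dots,B_t\}$ is inseparable. By Lemma 3, every I-map has at least $2^{t-1}$ parameters, and every ANB I-map has $NCP\ge2^t$. The bound of Akbari et al. (2021) is also exponential in $t$. In contrast, $k=3$, and Theorem 4 recovers the true classifier, with $NCP=4t+1$, from $O(t^3)$ local scores.

**Hidden variables inside the blanket.** For the edges $X_0\to A$, $X_0\to B$, and $A\leftarrow L\to B$, the complete DAG is class-faithful. Thus regularity can hold without Assumption 5.

For $X_0\to A\leftarrow L\to B\leftarrow C$, the collection $\mathcal U(\mathbf V)$ consists of $\{X_0\}$, $\{X_0,A\}$, $\{X_0,A,B\}$, and $\mathbf V$. A DAG with the class set $\mathbf V$ has at least two class sets of size three. Hence no smallest classifier exists, and the algorithm eventually reports this.

## 6. Conclusions

This study extended the classification-equivalence theorem for exactly learned ANBs. Its blanket and adjacency assumptions are necessary for ANBs, but they become unnecessary once the class variable is only required to have no parents. Hidden variables outside the Markov blanket can also be allowed. Moreover, the true classifier can be recovered at polynomial cost, regardless of the complexity of the remaining network.

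Like the original theorem, these results concern a fixed distribution and a growing sample. We make no claim about accuracy for small samples. Two problems remain for future work.

1. The elimination method conditions on many variables when it computes blankets. The sample size it needs remains to be determined.
2. When no smallest classifier exists, the method only detects this fact. Classifiers based on mixed graphs might cover that case.

## Appendix A

**Proof of Proposition 1.** Put $t=n-1$, and fix $R\subseteq\{1,\dots,t\}$. Let $X_0$ be uniform on $\{-1,1\}$. Given $X_0=x$, let the pairs $(Y_j,U_j)\in\{-1,1\}^2$ be independent, with probabilities
$$p_j(y,u\mid x)=\begin{cases}\frac14(1+xy/3)(1+yu/3),&j\in R,\\[2pt] \frac14(1+xy/3+yu/3),&j\notin R.\end{cases}$$
Let $J$ be an independent uniform index. The features are $Y_1,\dots,Y_t$ and $U=(J,U_J)$. The observed distribution is strictly positive.

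Each $p_j$ has odds ratio greater than one in $(x,y)$, both for fixed $u$ and after summation over $u$. It is affine in $x$ and has odds ratio greater than one in $(y,u)$ for every $x\in[-1,1]$. The queries therefore have the following answers.

1. $X_0$ and $Y_j$ are positively associated under any conditioning. Conditioning can only fix $u$ or multiply $p_j$ by a function of $x$.
2. $Y_i$ and $Y_j$ are independent if the conditioning set contains $X_0$. Otherwise they are positively correlated, by item 1.
3. $Y_j$ and $U$ are dependent under any conditioning. On the event $J=j$, the distribution of $(Y_j,U_j)$ is a mixture of the $p_j(\cdot\mid x)$ and has odds ratio greater than one.
4. $X_0\perp U\mid\{Y_j:j\in R'\}$ holds if and only if $R'=R$. Indeed, $p_j(u\mid x,y)$ is free of $x$ exactly when $j\in R$, and $p_j(u\mid x)$ is free of $x$ exactly when $j\notin R$.

Take the DAG with edges $X_0\to Y_j$ for all $j$, $Y_j\to U$ for $j\in R$, and $U\to Y_j$ for $j\notin R$. It is an I-map by (M3) and items 2 and 4. Its class sets are $\{X_0\}$, all pairs $\{X_0,Y_j\}$, and the triples $\{X_0,U,Y_j\}$ with $j\notin R$. Items 1, 3, and 4 show that these sets are inseparable. Thus $\mathbf V$ is regular, $k\le3$, and any class-faithful I-map determines $R$.

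Only the queries in item 4 depend on $R$. Each answer "dependent" excludes one of its $2^t$ values. Therefore, $2^t-1$ queries are necessary in the worst case. ∎
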